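\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\Bell}{\mathfrak{L}}
\newcommand{\one}{\bm{1}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vopt}{\bm{v}^\star}
\newcommand{\pol}{\bm{\pi}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert_\infty}

\title{A Short Convergence Proof for Partial Policy Iteration\\ in Robust Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial policy iteration solves rectangular robust Markov decision processes by alternating greedy policy updates with inexact policy evaluations. Ho, Petrik and Wiesemann proved that it converges linearly, with the discount factor $\gamma$ as its rate. Their proof, like the textbook analysis of approximate policy iteration, first estimates how much worse a policy can be than its predecessor. This paper gives a proof that needs no such estimate. It consists of two one-sided comparisons and a single chain of two inequalities. The shorter argument also gives a stronger theorem: a factor $1/(1-\gamma)$ disappears from the error term, and the resulting bound can be attained with equality for every sequence of tolerances.
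\end{abstract}

\section{Introduction}

Robust Markov decision processes (RMDPs) model sequential decisions whose transition probabilities are only known to lie in an \emph{ambiguity set}. When this set is rectangular, dynamic programming yields a policy with the best worst-case return \citep{Iyengar2005,Nilim2005,Wiesemann2013}. Policy iteration is costly in this setting, however, because evaluating even one policy is an optimization problem.

\emph{Partial policy iteration} (PPI), due to \citet{Ho2020}, saves work by ending the evaluation of the $k$-th policy $\pol_k$ once its Bellman residual is at most $(1-\gamma)\epsilon_k$. Let $g_k$ be the optimality gap of $\pol_k$ in the maximum norm. The main theorem of \citet[Section~4]{Ho2020} states that if $\epsilon_{k+1}\le\gamma^c\epsilon_k$ for some $c>1$ and all $k$, then
\begin{equation}\label{eq:original}
 g_{k+1}\le\gamma^k\left(g_1+\frac{2\epsilon_1}{(1-\gamma^{c-1})(1-\gamma)}\right)\qquad\forall k\ge1 .
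\end{equation}

Our first contribution is a simpler proof of~\eqref{eq:original}. The original proof uses the residual test only to conclude that the computed vector $\vv_k$ is within $\epsilon_k$ of the value of $\pol_k$. We use the fact that the \emph{next} policy, being greedy, automatically passes one side of the same test. Hence $\vv_k$ exceeds the value of $\pol_{k+1}$ by at most $\epsilon_k$, and the values of the two policies never have to be compared.

Our second contribution is the exact worst-case bound. The proof gives~\eqref{eq:original} without the factor $1/(1-\gamma)$, and an example shows that the new constant cannot be lowered. The example plays no role in the convergence proof.

Section~\ref{sec:related} discusses earlier analyses, and Section~\ref{sec:rmdp} defines the model. Section~\ref{sec:ppi} contains the convergence proof, Section~\ref{sec:tight} gives the example, and Section~\ref{sec:conclusion} concludes. The only outside result used in the convergence proof is Banach's theorem that a contraction of $\Real^S$ has exactly one fixed point.

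\textbf{Notation.} Vectors are set in boldface and compared componentwise. We write $\one$ for the all-ones vector, $\bm e_s$ for the unit vector of a state $s$, and $\Delta^n$ for the set of probability vectors in $\Real^n$.

\section{Related Work}\label{sec:related}

We discuss (i) the known routes to~\eqref{eq:original}, (ii) analyses based on residuals, and (iii) the origins of our tools.

The standard analysis of \emph{approximate policy iteration} \citep[Section~6.2]{BT1996} has two stages. The first shows that the value of $\pol_{k+1}$ falls below that of $\pol_k$ by at most $2\gamma\epsilon_k/(1-\gamma)$. The second inserts this estimate into a bound on the gap and arrives at
\begin{equation}\label{eq:classical}
 g_{k+1}\le\gamma g_k+\frac{2\gamma\epsilon_k}{1-\gamma}.
\end{equation}
\citet{Ho2020} carry out both stages for RMDPs by bounding differences of Bellman updates with stochastic matrices $\bm P$ and inverting $\bm I-\gamma\bm P$. \citet[Section~2.4.1]{Bertsekas2018} proves~\eqref{eq:classical} without matrices for general monotone contractions. That is the simplest earlier route to~\eqref{eq:original} known to us, and it also has both stages.

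The closest result to ours is that of \citet{Munos2003}; see also \citet[Section~2.3]{Scherrer2007}. For ordinary MDPs, Munos bounds the asymptotic gap by $2\gamma/(1-\gamma)^2$ times the asymptotic evaluation residual. Our recursion has the same limit, so the benefit of working with residuals is known in that case. His derivation manipulates the inverses $(\bm I-\gamma\bm P)^{-1}$ of successive policies and uses that policy updates are affine, which robust updates need not be. For max--min equations, \citet{BMZ2009} prove convergence of a policy iteration whose inner problems are solved up to summable residuals. Other residual-controlled schemes, with different acceptance tests, are studied by \citet{Gargiani2024} and \citet{Badger2025}.

Our tools are classical. Inequality~\eqref{eq:shift} below combines the monotonicity and discounting conditions of \citet{Blackwell1965}, and Lemma~\ref{lem:compare} is a residual bound in the style of \citet{MacQueen1966}. Passing an inequality on to the greedy policy is the mechanism of exact policy improvement \citep{Howard1960}, and our final chain resembles the usual bound on the loss of a greedy policy \citep{Williams1993}. The example in Section~\ref{sec:tight} adapts a chain of \citet[Example~6.4]{BT1996}; see also \citet{ScherrerLesner2012}. What we add is an arrangement of these tools that removes the first stage and gives the exact bound for RMDPs.

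\section{Robust Markov Decision Processes}\label{sec:rmdp}

An RMDP has states $s\in\{1,\dots,S\}$, actions $a\in\{1,\dots,A\}$, reward vectors $\bm r_{s,a}\in\Real^S$ indexed by the next state, and a discount factor $\gamma\in(0,1)$. The agent selects a policy $\pol\in\Pi=(\Delta^A)^S$. In each state $s$, nature selects transition probabilities $(\bm p_a)_a$ from a nonempty compact set $\mathcal P_s\subseteq(\Delta^S)^A$. This is the \emph{s-rectangular} model. Its policy update and optimality operator are
\begin{equation}\label{eq:operators}
 (\Bell_{\pol}\vv)_s=\min_{\bm p\in\mathcal P_s}\sum_a\pi_{s,a}\,\bm p_a^\top(\bm r_{s,a}+\gamma\vv),
 \qquad
 (\Bell\vv)_s=\max_{\pol\in\Pi}\,(\Bell_{\pol}\vv)_s .
\end{equation}
The \emph{sa-rectangular} model is the case $\mathcal P_s=\prod_a\mathcal P_{s,a}$, in which the minimum splits over the actions. Both kinds of weighted $L_1$-ambiguity sets in \citet{Ho2020} are therefore covered.

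A policy $\pol$ is \emph{greedy} for $\vv$ if $\Bell_{\pol}\vv=\Bell\vv$. Such a policy exists because $(\Bell_{\pol}\vv)_s$ is a continuous function of the action probabilities in state $s$ alone.

Every operator $F$ in~\eqref{eq:operators} satisfies, for all $\bm x,\bm y\in\Real^S$ and $t\in\Real$,
\begin{equation}\label{eq:shift}
 \bm x\le\bm y+t\one\quad\Longrightarrow\quad F\bm x\le F\bm y+\gamma t\one .
\end{equation}
Indeed, the sum in~\eqref{eq:operators} is a constant plus $\gamma$ times an average of the entries of $\vv$. It thus obeys this inequality, which minima and maxima preserve.

Taking $t=\norm{\bm x-\bm y}$, and then exchanging $\bm x$ and $\bm y$, shows that $F$ is a $\gamma$-contraction. The fixed point $\vv_{\pol}$ of $\Bell_{\pol}$ is the \emph{robust value function} of $\pol$, and the fixed point $\vopt$ of $\Bell$ is the \emph{optimal robust value function}. Appendix~\ref{sec:appendix} verifies the standard fact that these agree with the definitions through worst-case returns.

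\section{Partial Policy Iteration}\label{sec:ppi}

In this section, we state PPI, prove its convergence, and then compare the proof with the earlier ones.

\begin{algorithm}[ht]
 \KwIn{Tolerances $\epsilon_1,\epsilon_2,\ldots\ge0$ and any $\vv_0\in\Real^S$}
 \For{$k=1,2,\ldots$}{
  \emph{Improvement:} take any policy $\pol_k$ with $\Bell_{\pol_k}\vv_{k-1}=\Bell\vv_{k-1}$\;
  \emph{Evaluation:} take any vector $\vv_k$ with $\norm{\Bell_{\pol_k}\vv_k-\vv_k}\le(1-\gamma)\epsilon_k$\;
 }
 \caption{The PPI iteration of \citet{Ho2020}}\label{alg:ppi}
\end{algorithm}

Algorithm~\ref{alg:ppi} leaves open how $\vv_k$ is computed. We omit the stopping rule of the outer loop, since it only truncates the sequence of iterates. The analysis needs one lemma, which treats the two sides of the residual test separately.

\begin{lem}\label{lem:compare}
For all $\pol\in\Pi$, $\vv\in\Real^S$ and $t\in\Real$:
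\begin{enumerate}
 \item[(i)] if $\Bell_{\pol}\vv\le\vv+(1-\gamma)t\one$, then $\vv_{\pol}\le\vv+t\one$;
 \item[(ii)] if $\vv\le\Bell_{\pol}\vv+(1-\gamma)t\one$, then $\vv\le\vv_{\pol}+t\one$.
\end{enumerate}
In particular, $\vv_{\pol}\le\vopt$.
\end{lem}

\begin{proof}
For (i), let $m$ be the largest entry of $\vv_{\pol}-\vv$. By~\eqref{eq:shift},
\[
 \vv_{\pol}=\Bell_{\pol}\vv_{\pol}\le\Bell_{\pol}\vv+\gamma m\one\le\vv+\bigl(\gamma m+(1-\gamma)t\bigr)\one .
\]
For (ii), let $m$ be the largest entry of $\vv-\vv_{\pol}$. By~\eqref{eq:shift},
\[
 \vv\le\Bell_{\pol}\vv+(1-\gamma)t\one\le\vv_{\pol}+\bigl(\gamma m+(1-\gamma)t\bigr)\one .
\]
In both cases $m\le\gamma m+(1-\gamma)t$, so $m\le t$. The last claim is (i) with $\vv=\vopt$ and $t=0$, because $\Bell_{\pol}\vopt\le\Bell\vopt=\vopt$.
\end{proof}

We can now state the convergence theorem.

\begin{thm}\label{thm:main}
In every run of Algorithm~\ref{alg:ppi}, the gaps $g_k=\norm{\vopt-\vv_{\pol_k}}$ satisfy
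\begin{equation}\label{eq:recursion}
 g_{k+1}\le\gamma\,(g_k+2\epsilon_k)\qquad\forall k\ge1 .
\end{equation}
If $\epsilon_{k+1}\le\gamma^c\epsilon_k$ for some $c>1$ and all $k$, then
\begin{equation}\label{eq:rate}
 g_{k+1}\le\gamma^k\left(g_1+\frac{2\epsilon_1}{1-\gamma^{c-1}}\right)\qquad\forall k\ge1 .
\end{equation}
\end{thm}

Since $0<1-\gamma<1$, the bound~\eqref{eq:rate} implies~\eqref{eq:original}. The proof bounds $\vopt$ from above in terms of $\vv_k$, and $\vv_k$ in terms of $\vv_{\pol_{k+1}}$. One Bellman update then multiplies the slack in both bounds by $\gamma$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
One side of the residual test reads $\Bell_{\pol_k}\vv_k\le\vv_k+(1-\gamma)\epsilon_k\one$. Lemma~\ref{lem:compare}(i), applied to $\pol_k$, gives
\begin{equation}\label{eq:old}
 \vopt\le\vv_{\pol_k}+g_k\one\le\vv_k+(g_k+\epsilon_k)\one .
\end{equation}
The other side reads $\vv_k\le\Bell_{\pol_k}\vv_k+(1-\gamma)\epsilon_k\one$. It remains true with $\pol_{k+1}$ in place of $\pol_k$, because $\Bell_{\pol_k}\vv_k\le\Bell\vv_k=\Bell_{\pol_{k+1}}\vv_k$. Lemma~\ref{lem:compare}(ii), applied to $\pol_{k+1}$, gives
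\begin{equation}\label{eq:new}
 \vv_k\le\vv_{\pol_{k+1}}+\epsilon_k\one .
\end{equation}
Therefore
\begin{align*}
 \vopt=\Bell\vopt
 &\le\Bell\vv_k+\gamma(g_k+\epsilon_k)\one
   &&\text{by \eqref{eq:old} and \eqref{eq:shift}}\\
 &=\Bell_{\pol_{k+1}}\vv_k+\gamma(g_k+\epsilon_k)\one
   &&\text{by the choice of $\pol_{k+1}$}\\
 &\le\vv_{\pol_{k+1}}+\gamma(g_k+2\epsilon_k)\one
   &&\text{by \eqref{eq:new} and \eqref{eq:shift}.}
\end{align*}
As $\vv_{\pol_{k+1}}\le\vopt$, this proves~\eqref{eq:recursion}. By induction,
\begin{equation}\label{eq:unrolled}
 g_{k+1}\le\gamma^k\Bigl(g_1+2\sum_{j=1}^k\gamma^{1-j}\epsilon_j\Bigr).
\end{equation}
Under the decay assumption, $\gamma^{1-j}\epsilon_j\le\gamma^{(c-1)(j-1)}\epsilon_1$, and the geometric series gives~\eqref{eq:rate}.
\end{proof}

To see what has been saved, it helps to write the matrix-free proof of~\eqref{eq:classical} in the same terms. That proof
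\begin{enumerate}
 \item[(a)] applies both parts of Lemma~\ref{lem:compare} to $\pol_k$ to get $\norm{\vv_k-\vv_{\pol_k}}\le\epsilon_k$;
 \item[(b)] uses~\eqref{eq:shift} twice to show that $\pol_{k+1}$ is nearly greedy for $\vv_{\pol_k}$;
 \item[(c)] uses the lemma once more to bound $\vv_{\pol_k}-\vv_{\pol_{k+1}}$;
 \item[(d)] uses~\eqref{eq:shift} twice more to bound the new gap.
\end{enumerate}
Applying part (ii) of the lemma to $\pol_{k+1}$ instead of $\pol_k$ makes (b) and (c) unnecessary. Step (c) is also where the factor $1/(1-\gamma)$ enters, which explains why the shorter proof gives the better bound. Relative to \citet{Ho2020}, we also dispense with the linearization of the Bellman update and with the matrix inverse.

\section{Tightness of the Bound}\label{sec:tight}

We next show that~\eqref{eq:unrolled} is the exact worst case for Algorithm~\ref{alg:ppi}. This holds even when each $\mathcal P_s$ is a single point, that is, an $L_1$-ball of radius zero.

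\begin{prop}\label{prop:tight}
Fix $\gamma\in(0,1)$, $K\ge1$, $b_1\ge0$ and $\epsilon_1,\dots,\epsilon_K\ge0$. There are a deterministic MDP with two actions and a run of Algorithm~\ref{alg:ppi} on it such that $g_1=b_1$ and~\eqref{eq:recursion} holds with equality for $k=1,\dots,K$.
\end{prop}

\begin{proof}
Put $b_{k+1}=\gamma(b_k+2\epsilon_k)$ for $k\le K$. The states are $x_0,\dots,x_{K+1}$ and $z_1,\dots,z_{K+1}$. The state $x_0$ and all states $z_i$ are absorbing with reward zero under both actions. In $x_i$ with $i\ge1$, the action \emph{descend} leads to $x_{i-1}$ with reward $0$, and the action \emph{exit} leads to $z_i$ with reward $-b_i$. No reward is positive and descending is free, so $\vopt=\bm0$.

For $1\le k\le K+1$, let $\pol_k$ exit in $x_k$ and descend elsewhere. Its value is $-\gamma^{i-k}b_k$ in $x_i$ for $i\ge k$, and zero in all other states. Its gap is thus $b_k$. We claim that these policies form a run together with the vectors
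\[
 \vv_0=\frac{b_1}{\gamma}\,\bm e_{z_1},\qquad
 \vv_k=\vv_{\pol_k}-\epsilon_k\one+2\epsilon_k\bm e_{z_{k+1}}\quad(1\le k\le K).
\]

\emph{Evaluation.} Under $\pol_k$, the state $z_{k+1}$ is neither left nor entered from another state. The error $\vv_k-\vv_{\pol_k}$ therefore takes the same value in each state as in its successor. Hence $\Bell_{\pol_k}\vv_k-\vv_k=-(1-\gamma)(\vv_k-\vv_{\pol_k})$, which has norm $(1-\gamma)\epsilon_k$.

\emph{Improvement.} With respect to $\vv_0$, the advantage of exiting over descending is $0$ in $x_1$ and $-b_i$ in $x_i$ for $i\ge2$. Thus $\pol_1$ is greedy for $\vv_0$. With respect to $\vv_k$ for $k\ge1$, the advantage in $x_i$ is
\[
 -b_i+\gamma(\vv_k)_{z_i}-\gamma(\vv_k)_{x_{i-1}}=
 \begin{cases}
  -b_i\le0 &\text{if } i\le k,\\
  -b_{k+1}+\gamma(b_k+2\epsilon_k)=0 &\text{if } i=k+1,\\
  -b_i+\gamma^{i-k}b_k\le0 &\text{if } i\ge k+2,
 \end{cases}
\]
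where the last case uses $b_{j+1}\ge\gamma b_j$. Thus $\pol_{k+1}$ is greedy for $\vv_k$.
\end{proof}

Choosing $\epsilon_k=\gamma^{c(k-1)}\epsilon_1$ and letting $K$ grow shows that the constant $2/(1-\gamma^{c-1})$ in~\eqref{eq:rate} is the best possible. The example grows with $K$ and chooses its evaluations and tie-breaks adversarially. It does not rule out better bounds for a fixed instance or a particular evaluation method.

\section{Conclusion}\label{sec:conclusion}

The convergence of PPI follows in a few lines once one side of the residual test is passed on to the next greedy policy. The resulting bound is exact in the worst case. By~\eqref{eq:unrolled}, the rate $\gamma$ also persists under the weaker condition $\sum_k\gamma^{-k}\epsilon_k<\infty$. The argument uses only inequality~\eqref{eq:shift} and the existence of greedy policies, so it applies equally to finite discounted zero-sum Markov games.

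\appendix

\section{Fixed Points of the Robust Bellman Operators}\label{sec:appendix}

We check that the fixed points of Section~\ref{sec:rmdp} are the worst-case discounted returns. For a transition function $\bm p\in\mathcal P=\prod_s\mathcal P_s$, let $\vv(\pol,\bm p)$ be the vector of expected discounted returns of $\pol$. It is the unique solution of the linear Bellman equation
\begin{equation}\label{eq:linear}
 v_s=\sum_a\pi_{s,a}\,\bm p_{s,a}^\top(\bm r_{s,a}+\gamma\vv)\qquad\forall s .
\end{equation}

\begin{prop}
We have $\vv_{\pol}=\min_{\bm p\in\mathcal P}\vv(\pol,\bm p)$ and $\vopt=\max_{\pol\in\Pi}\vv_{\pol}$, and each extremum is attained in all states simultaneously.
\end{prop}

\begin{proof}
Equation~\eqref{eq:linear} gives $\Bell_{\pol}\vv(\pol,\bm p)\le\vv(\pol,\bm p)$, so $\vv_{\pol}\le\vv(\pol,\bm p)$ by Lemma~\ref{lem:compare}(i). Choosing in each state a minimizer of~\eqref{eq:operators} at $\vv=\vv_{\pol}$ defines some $\bm p\in\mathcal P$ for which $\vv_{\pol}$ solves~\eqref{eq:linear}, and equality holds for this $\bm p$.

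Lemma~\ref{lem:compare} also gives $\vv_{\pol}\le\vopt$. Equality holds when $\pol$ is greedy for $\vopt$, because $\vopt$ is then the fixed point of $\Bell_{\pol}$.
\end{proof}

\end{document}
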